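# The price of testing distributional assumptions for convex sets and monotone functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex sets under the Gaussian distribution, and monotone functions under the uniform distribution, can be agnostically learned in time $2^{\tilde O(\sqrt n)}$. Rubinfeld and Vasilyan showed that if the distributional assumption must also be tested, then $2^{\Omega(n)}$ samples are needed. What is the true cost, and can the learner take some of it over from the tester?

For convex sets and any fixed excess error $\epsilon\le0.49$, we show that the cost is superexponential: it equals $n^{n/8}\,2^{\pm O(n)}$. A cheaper tester cannot be paired with any learner, however many samples that learner draws. A tester of this cost can be paired with a $2^{\tilde O(\sqrt n)}$-time learner. For monotone functions we find a similar threshold at $2^{n/2}\,n^{-\Theta(\epsilon\sqrt n)}$.

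In both cases the birthday paradox gives the right answer. Does it always? We show that it does not, even for convex sets. In each fixed dimension $n\ge4$, the tester alone needs $\Theta_n(\epsilon^{-(n+1)/2})$ samples, the square of the birthday bound. The proof hides a $\Theta(\epsilon)$ fraction of the distribution on a convex hypersurface that is random at every scale. It also shows that testing Gaussianity against convex sets takes as many samples as uniform convergence over convex sets.

## 1 Introduction.

### 1.1 Motivation.

Suppose one holds an agnostic learner whose guarantee assumes Gaussian examples, and wants evidence that the guarantee applies to the data at hand. Rubinfeld and Vasilyan [RV23] formalized this with **tester-learner pairs** $(\mathcal A,\mathcal T)$. The tester must accept when the assumption holds, and the learner must succeed on every distribution that the tester is likely to accept.

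They gave efficient pairs for halfspaces. They also showed that for convex sets and for monotone functions every pair needs $2^{0.01n}$ samples. Gollakota, Klivans and Kothari [GKK23] then proved a general bound. If $M$ is the sample size at which the Rademacher complexity of the class drops to about $\epsilon$, the cost lies between about $\sqrt M$ and $M$.

These results do not say how far the two lower bounds can be raised. They also concern only the combined cost of $\mathcal A$ and $\mathcal T$, although the model lets the two algorithms draw different numbers of samples. We settle both points.

- **Convex sets, fixed $\epsilon$.** The tester needs $(c\sqrt n/\epsilon)^{n/4}$ samples, whatever the learner does (Theorem 12). A tester with $(Cn^{1/4}/\epsilon)^{n/2}$ samples suffices for a learner with run-time $2^{\tilde O(\sqrt n)}$ (Theorem 7). Both bounds are $n^{n/8}2^{\pm O(n)}$.
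- **Convex sets, fixed $n\ge4$.** The tester needs $\Omega_n(\epsilon^{-(n+1)/2})$ samples, again whatever the learner does (Theorem 13). This is tight (Proposition 10).
- **Monotone functions, fixed $\epsilon$.** If the tester uses at most $2^{n/2}n^{-10\epsilon\sqrt n}$ samples, the learner needs $2^{n-o(n)}$ (Theorem 14). A tester with $2^{n/2}n^{-\epsilon\sqrt n/100}$ samples suffices for ordinary polynomial regression (Theorem 11).

Thus the tester for convex sets attains both ends of the quadratic gap. In high dimension it needs only $\sqrt M$ samples, up to a factor $2^{O(n)}$. In fixed dimension it needs $\Theta(M)$.

**Distribution testing perspective.** Consider distinguishing the standard Gaussian $\gamma$ from distributions $D$ with $|D(K)-\gamma(K)|>\epsilon$ for some convex $K$. The obvious method compares the empirical and Gaussian measures of all convex sets. One might expect a better method, since testing is often quadratically cheaper than estimation. We show that for fixed $n\ge4$ the obvious method is optimal up to a constant factor (Corollary 19).

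### 1.2 Our techniques.

| | Convex sets, fixed $\epsilon$ | Convex sets, fixed $n\ge4$ | Monotone functions, fixed $\epsilon$ |
|---|---|---|---|
| Earlier lower bound | $2^{\Omega(n)}$ [RV23, GKK23] | $\epsilon^{-(n+1)/4}$ (birthday bound) | $2^{\Omega(n)}$ [RV23, GKK23] |
| Upper bound from earlier tools | $n^{O(n)}$ (grids, as in [CFSS17]) | $O_n(\epsilon^{-(n+1)/2})$ [KDR19, GKK23] | $O(2^{n/2})$ [Pan08] |
| This work | $n^{n/8}2^{\pm O(n)}$ | $\Theta_n(\epsilon^{-(n+1)/2})$ | $2^{n/2}n^{-\Theta(\epsilon\sqrt n)}$ |

*Table 1: The last row counts the samples of the tester alone. In the last column the learner may use up to $2^{0.99n}$ samples, and in the others any finite number.*

**Tester-learner pairs.** Our tester for convex sets checks that the examples become close to Gaussian in total variation after noise of size $\sigma$ is added to each coordinate. This takes about $(C/\sigma)^{n/2}$ samples. The main step is to show that, for any distribution that passes, noise of size $\sigma=c\epsilon/n^{1/4}$ rarely changes membership in a convex set. This noise has length about $\epsilon n^{1/4}$, far too large for an argument based on distance to the boundary. We instead compare two independent noisy copies of the same example. For monotone functions we use one-sided noise.

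**Intractability results.** All three lower bounds construct a random distribution that looks like the target to the tester, but has mass above $2\epsilon$ on a shattered set. In high dimension we refine the random point sets of [RV23]. We use a thinner shell, tolerate a few close pairs, and replace each point by a spherical cap so that no finite sample helps the learner.

Random point sets are exposed by collisions, so in fixed dimension we need a different construction. We move the mass of a layer of thickness about $\epsilon$ onto a random strictly convex hypersurface. Two independent hypersurfaces can overlap at any scale, so we put independent randomness at every scale. The second moment of the likelihood ratio is then bounded by an exponential moment of an oscillatory integral. We control it by induction over dyadic cubes, following the $L^1$ and $L^\infty$ norms of one function in Fourier space.

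### 1.3 Comments on the results.

**Labels and run-time.** Our lower bounds apply to testers that see labels, while our testers ignore labels. For testers we count samples and do not optimize run-time. Our hard distributions have noisy labels, whereas those of [RV23] are realizable.

**What is left open.** We do not determine the factor $2^{\pm O(n)}$ for convex sets, or the constant in $\Theta(\epsilon\sqrt n)$ for monotone functions.

### 1.4 Related work.

**Lower bounds.** The birthday argument of [RV23] was extended to all classes in [GKK23]. Bun, Desai and Ferreira Pinto [BDF26] proved analogous bounds, with the same quadratic gap, for identity testing against a class of distinguishers. A lower bound of $2^{0.04n}$ for convex sets under distribution shift appears in [KSV24]. Our Lemma 15 is a version of the argument of [RV23, GKK23]. Theorem 13 uses Ingster's second moment method [IS03], and its cancellation of moments across the hypersurface is in the spirit of [DKS17].

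**Upper bounds.** Sandwiching polynomials give tester-learner pairs for convex sets of low intrinsic dimension [KSV26]. The statistic in our Lemma 8 is a kernel version [GBRSS12] of the collision statistic [GR00], with a truncation familiar from channel resolvability [HV93]. Lemma 9 plays the role that smoothing inequalities for convex sets play in central limit theorems [Ben03].

## 2 Preliminaries.

### 2.1 Standard definitions.

Let $\mathcal F$ be a class of $\pm1$-valued functions and $P$ a distribution on example-label pairs. Write $\mathrm{err}_P(h)=\Pr_P[h(x)\ne y]$ and $\mathrm{opt}(P)=\inf_{f\in\mathcal F}\mathrm{err}_P(f)$.

**Definition 1** ([RV23]). Algorithms $(\mathcal A,\mathcal T)$ form an *$\epsilon$-tester-learner pair* for $\mathcal F$ under $D_0$ if the following hold.

1. *(Completeness)* If the examples of $P$ have distribution $D_0$, then $\mathcal T$ accepts with probability at least $3/4$.
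2. *(Composability)* If $\mathcal T$ accepts $P$ with probability at least $1/4$, then with probability at least $0.9$ the learner $\mathcal A$ outputs $h$ with $\mathrm{err}_P(h)\le\mathrm{opt}(P)+\epsilon$.

The two algorithms draw at most $N_{\mathcal T}$ and $N_{\mathcal A}$ samples. Both numbers are finite.

We write $\gamma=\mathcal N(0,I_n)$. Convex sets are taken to be closed, which by inner regularity does not affect $\mathrm{opt}$. A set is in *convex position* if none of its points lies in the convex hull of the others. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

### 2.2 Results from the literature.

**Fact 2** ([Bal93]). For convex $K$ and $t>0$, we have $\gamma\{x:0<\mathrm{dist}(x,K)\le t\}\le4n^{1/4}t$.

**Fact 3** (Gaussian isoperimetry [Bor75]). If $A$ is closed and $\gamma(A)\le1/2$, then $\gamma\{x:0<\mathrm{dist}(x,A)\le1\}\ge\gamma(A)/2$.

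This form follows from the usual one, because the normal distribution function satisfies $\Phi(a+1)\ge1.5\,\Phi(a)$ for $a\le0$.

**Fact 4** ([KKMS08]). Suppose every $f\in\mathcal F$ is within $\epsilon$ in $L^1(D)$ of a polynomial of degree $d$. Then $L^1$ polynomial regression agnostically learns $\mathcal F$ under $D$ to excess error $\epsilon$, with any constant confidence, in time $\mathrm{poly}(n^d/\epsilon)$.

**Fact 5.** (a) Convex sets can be agnostically learned under $\gamma$ to excess error $\epsilon$ in time $n^{O(\sqrt n/\epsilon^4)}$ [KOS08]. (b) Under a product distribution on $\{0,1\}^n$, a monotone function is within $\epsilon$ in $L^2$ of its projection onto degree $O(\sqrt n/\epsilon^2)$ [BT96].

**Fact 6** ([KDR19, Corollary 1]). Let $n\ge4$ and let $\hat\gamma_N$ be the empirical measure of $N$ Gaussian samples. Then $\mathbb E\sup_{K\text{ convex}}|\hat\gamma_N(K)-\gamma(K)|=O_n(N^{-2/(n+1)})$.

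## 3 A tester-learner pair for learning convex sets.

Let $\mathcal A_0$ be any agnostic learner for convex sets under $\gamma$, with excess error $\epsilon/2$, failure probability $0.05$ and sample complexity $N_0$.

**Tester-learner pair for learning convex sets:**

- For a small constant $c$, set $\sigma=c\epsilon/n^{1/4}$ and $\eta=\min\{c\epsilon,1/(100N_0)\}$.
- **Learning algorithm $\mathcal A$.**
  1. Draw $N_0$ samples. Replace each example $x$ by $(x+\sigma z)/\sqrt{1+\sigma^2}$ with a fresh $z\sim\gamma$, keeping its label. Run $\mathcal A_0$ to obtain $h$.
  2. Draw $O(1/\epsilon)$ vectors $z\sim\gamma$ and form the predictors $h_z(x)=h\big((x+\sigma z)/\sqrt{1+\sigma^2}\big)$.
  3. Output the $h_z$ that does best on $\tilde O(1/\epsilon^2)$ fresh samples.
- **Testing algorithm $\mathcal T$.** Run the test of Lemma 8 below, with parameter $\eta$, for the channel that adds $\mathcal N(0,\frac{\sigma^2}2I_n)$ noise.

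**Theorem 7 (Tester-learner pair for convex sets).** *For all $n$ and $\epsilon\in(0,1/2)$, these algorithms form an $\epsilon$-tester-learner pair for convex sets under $\gamma$, with*
$$N_{\mathcal T}\le(Cn^{1/4}/\epsilon)^{n/2}\,(N_0+1/\epsilon)^3 .$$

With the learner of Fact 5(a) and fixed $\epsilon$, the last factor is $2^{o(n)}$ and $\mathcal A$ has run-time $2^{\tilde O(\sqrt n)}$. The proof rests on two lemmas.

**Lemma 8 (Testing through a channel).** *Let $\Lambda$ be a Markov kernel and let $\nu=D_0\Lambda$. Suppose $\Lambda(x,dy)=k(x,y)\,\nu(dy)$ for every $x$. Let $M\ge1$ and $\eta\in(0,1)$ satisfy*
$$\Pr_{X\sim D_0,\;Y\sim\Lambda(X)}[k(X,Y)>M]\le\eta .$$
*Then there is a test with $O(\sqrt M/\eta^2)$ samples that accepts $D_0$ and rejects every $D$ with $d_{\rm TV}(D\Lambda,\nu)>2\eta$, each with probability at least $0.95$.*

**Lemma 9 (Noise rarely changes membership).** *Let $0<\sigma\le n^{-1/4}$. Let $X$ be a random vector and let $Z\sim\gamma$ be independent of it. Suppose $X+\frac\sigma{\sqrt2}Z$ is within total variation distance $\eta$ of $\mathcal N(0,(1+\frac{\sigma^2}2)I_n)$. Then $G=(X+\sigma Z)/\sqrt{1+\sigma^2}$ is within $\eta$ of $\gamma$, and for every convex $K$,*
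$$\Pr[\mathbf 1_K(X)\ne\mathbf 1_K(G)]\le C(\sigma n^{1/4}+\eta).$$

## 4 Proving the two main lemmas.

### 4.1 Proof of Lemma 8.

We work in $L^2(\nu)$. Define
$$\phi_x(y)=k(x,y)\mathbf 1_{k(x,y)\le M},\qquad \mu_D=\mathbb E_{X\sim D}\,\phi_X,\qquad \Delta=\mu_D-\mu_{D_0},\qquad \delta=\|\Delta\|.$$
Then $0\le\mu_{D_0}\le1$ and $\int\mu_{D_0}\,d\nu\ge1-\eta$. The density of $D\Lambda$ is at least $\mu_D$, so
$$d_{\rm TV}(D\Lambda,\nu)\le\int(1-\mu_D)_+\,d\nu\le\eta+\delta .$$
It therefore suffices to distinguish $\delta=0$ from $\delta\ge\eta$.

Take two batches of $N$ samples. Let $\Delta_1$ and $\Delta_2$ be the batch averages of $\phi_X-\mu_{D_0}$, and accept if $S=\langle\Delta_1,\Delta_2\rangle\le\eta^2/2$. We have $\mathbb ES=\delta^2$.

Let $\Sigma$ be the covariance operator of $\phi_X$, and let $X'$ be an independent copy of $X$. Since $0\preceq\Sigma\preceq\mathbb E[\phi_X\otimes\phi_X]$ and $0\le\langle\phi_x,\phi_{x'}\rangle\le M$,
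$$\|\Sigma\|_{\rm HS}^2\le\mathbb E\langle\phi_X,\phi_{X'}\rangle^2\le M\|\mu_D\|^2\le M(1+\delta)^2 .$$
For $N\ge C\sqrt M/\eta^2$ this gives
$$\mathrm{Var}\,S=\frac{2\langle\Delta,\Sigma\Delta\rangle}N+\frac{\|\Sigma\|_{\rm HS}^2}{N^2}\le\frac{2\delta^2(1+\delta)\eta^2}C+\frac{(1+\delta)^2\eta^4}{C^2}.$$
If $\delta=0$, the variance is at most $\eta^4/C^2$. If $\delta\ge\eta$, then $(1+\delta)\eta^2\le2\delta^2$ and the variance is at most $8\delta^4/C$. Chebyshev's inequality finishes the proof. ∎

### 4.2 Proof of Lemma 9.

Let $Z'\sim\gamma$ be independent of $(X,Z)$, and put
$$Y=X+\sigma Z,\qquad Y'=X+\sigma Z',\qquad V=Y/(1+\sigma^2).$$
Write $\Pr_0$ for probabilities in the case $X\sim\gamma$.

The midpoint $(Y+Y')/2$ has the law of $X+\frac\sigma{\sqrt2}Z$. The difference $Y-Y'$ is independent of the midpoint, and its law does not depend on that of $X$. Hence
$$\text{every event determined by }(Y,Y')\text{ has probability within }\eta\text{ of its probability under }\Pr\nolimits_0. \tag{1}$$
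In particular, $G$ is within $\eta$ of $\gamma$. We may assume $K$ is nonempty. If $\mathbf 1_K(X)\ne\mathbf 1_K(G)$, then one of the following three events occurs.

**Event 1: $X\notin K$ and $Y\in K$.** For $x\notin K$, a separating hyperplane shows that $\Pr[x+\sigma Z\in K]\le1/2$. By Fact 3,
$$\Pr[x+\sigma Z\in K]\le2\Pr[0<\mathrm{dist}(x+\sigma Z,K)\le\sigma].$$
Average over $x$, and apply (1) and Fact 2. Event 1 has probability at most
$$2\Pr[0<\mathrm{dist}(Y,K)\le\sigma]\le2\eta+8\sigma n^{1/4}.$$

**Event 2: $X\in K$ and $V\notin K$.** Let $R=\mathrm{dist}(V,K)$. When $R>0$, let $u$ be the unit vector pointing from the nearest point of $K$ to $V$. Both $R$ and $u$ are functions of $Y$.

On Event 2, convexity gives $u\cdot(V-X)\ge R$. Given $(X,Y)$, we have $u\cdot Z'\le0$ with probability $1/2$, and in that case $u\cdot(V-Y')\ge R$. By (1), Event 2 has probability at most
$$2\eta+2\Pr\nolimits_0\big[0<R\le u\cdot(V-Y')\big].$$
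Under $\Pr_0$ we have $V=\mathbb E[Y'\mid Y]$. So $V-Y'$ is independent of $Y$ and has law $\mathcal N(0,s^2I_n)$, where
$$s^2=1+\sigma^2-\frac1{1+\sigma^2}\le2\sigma^2 .$$
The last probability thus equals $\Pr_0[0<R\le g]$ for an independent $g\sim\mathcal N(0,s^2)$. Since $V\sim\mathcal N(0,I_n/(1+\sigma^2))$, Fact 2 bounds it by $O(\sigma n^{1/4})$.

**Event 3: $\mathbf 1_K$ is not constant on $\{V,G,Y\}$.** These three points lie on one ray from the origin, and $K$ meets that ray in an interval. So the event forces $\ln|G|$ to be within $\sigma^2/2$ of the logarithm of one of two endpoints. Under $\Pr_0$, the variable $\ln|G|$ is independent of the ray. By Stirling's formula, its density is at most
$$\frac{2(n/2)^{n/2}e^{-n/2}}{\Gamma(n/2)}\le\sqrt n .$$
So Event 3 has probability at most $\eta+2\sigma^2\sqrt n\le\eta+2\sigma n^{1/4}$.

Adding the three bounds proves the lemma. ∎

## 5 Proof of the upper bounds for convex sets.

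### 5.1 Proof of Theorem 7 via the two main lemmas.

Put $s^2=\sigma^2/2$. The tester's channel has
$$k(x,y)=(1+s^{-2})^{n/2}\exp\Big(\frac{|y|^2}{2(1+s^2)}-\frac{|y-x|^2}{2s^2}\Big).$$
For Gaussian examples, $|Y|^2/(1+s^2)$ is a $\chi^2_n$ variable, and $\mathbb Ee^{\chi_n^2/4}=2^{n/2}$. By Markov's inequality, Lemma 8 applies with $M=2^n(1+s^{-2})^{n/2}/\eta^2$. This gives completeness and the bound on $N_{\mathcal T}$.

Now suppose $\mathcal T$ accepts $P$ with probability at least $1/4$. Then the hypothesis of Lemma 9 holds with $2\eta$ in place of $\eta$. Let $P'$ be the law of the pairs passed to $\mathcal A_0$. By Lemma 9,
$$\mathrm{opt}(P')\le\mathrm{opt}(P)+O(c\epsilon),$$
and $P'$ is within $2\eta$ of a distribution whose examples are exactly Gaussian. Since $2\eta N_0\le0.02$, with probability at least $0.93$ we get
$$\mathrm{err}_{P'}(h)\le\mathrm{opt}(P')+\epsilon/2+4\eta\le\mathrm{opt}(P)+0.6\epsilon .$$

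Finally, $\mathbb E_z\,\mathrm{err}_P(h_z)=\mathrm{err}_{P'}(h)$. By Markov's inequality, each $z$ satisfies $\mathrm{err}_P(h_z)\le\mathrm{opt}(P)+0.8\epsilon$ with probability at least $\epsilon/6$. Except with probability $0.03$, step 2 draws such a $z$ and step 3 estimates all errors to within $0.1\epsilon$. The output then has error at most $\mathrm{opt}(P)+\epsilon$. ∎

### 5.2 Fixed dimension.

The following is a routine use of uniform convergence, as in [GKK23, BDF26].

**Proposition 10.** *For $n\ge4$ there is an $\epsilon$-tester-learner pair for convex sets under $\gamma$ with $N_{\mathcal T}=O_n(\epsilon^{-(n+1)/2})$.*

*Proof.* The tester accepts if the empirical and Gaussian measures of every convex set differ by at most $\epsilon/20$. Fact 6 gives completeness. If $|D(K)-\gamma(K)|>\epsilon/10$ for some convex $K$, then by Chebyshev's inequality $D$ is rejected with probability above $3/4$. For any other $D$, and any convex $K$ and $K'$,
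$$D(K\triangle K')=D(K)+D(K')-2D(K\cap K')\le\gamma(K\triangle K')+0.4\epsilon .$$
By the Blaschke selection theorem, convex sets have a finite $\epsilon/10$-cover in $L^1(\gamma)$ consisting of convex sets. It is an $\epsilon/2$-cover in $L^1(D)$, and the learner minimizes empirical error over it. ∎

## 6 A tester-learner pair for learning monotone functions.

Set $p=\epsilon/(4\sqrt n)$, $\eta=\epsilon^2/1000$ and $d=\lceil C\sqrt n/\epsilon^2\rceil$. The channel $\Lambda^+$ changes each $0$ to $1$ independently with probability $p$. The channel $\Lambda^-$ changes each $1$ to $0$ in the same way. They map the uniform distribution to the product distributions $\nu^\pm$ with means $(1\pm p)/2$. Let $\chi_1,\dots,\chi_B$ be the orthonormal product basis for polynomials of degree at most $d$ under $\nu^+$.

**Tester-learner pair for learning monotone functions:**

- **Learning algorithm.** Run degree-$d$ $L^1$ polynomial regression.
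- **Testing algorithm.**
  1. Run the test of Lemma 8 for $\Lambda^+$ and for $\Lambda^-$, with parameter $\eta$.
  2. For $Y\sim D\Lambda^+$, estimate all of the values $\mathbb E[\chi_i(Y)\chi_j(Y)]$ to within $1/(4B)$, with overall confidence $0.95$.
  3. Accept if both tests accept and each estimate is within $1/(4B)$ of $\mathbf 1_{i=j}$.

**Theorem 11 (Tester-learner pair for monotone functions).** *For fixed $\epsilon\in(0,1/2)$ and large $n$, this is an $\epsilon$-tester-learner pair for monotone functions under the uniform distribution. It has $N_{\mathcal T}\le2^{n/2}n^{-\epsilon\sqrt n/100}$, and the learner has run-time $n^{O(\sqrt n/\epsilon^2)}$.*

*Proof.* If $\Lambda^+$ turns $x$ into $y$ by changing $r$ bits, then
$$k(x,y)=2^np^r(1+p)^{-|y|}\le2^nn^{-r/2}.$$
For uniform $x$, the number $r$ is binomial with mean $\epsilon\sqrt n/8$. For large $n$ it is at least $\epsilon\sqrt n/16$ with probability at least $1-\eta$. So Lemma 8 applies with $M=2^nn^{-\epsilon\sqrt n/32}$, and by symmetry it also applies to $\Lambda^-$. Step 2 takes $n^{O(d)}$ samples, because $B\le(n+1)^d$ and $|\chi_i|\le2^d$. This proves completeness and the sample bound.

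Suppose the tester accepts with probability at least $1/4$. Let $X\sim D$ and let $Y^\pm$ be the outputs of the two channels on $X$. Then $Y^\pm$ is within $2\eta$ of $\nu^\pm$. Also, $\mathbb E\,g(Y^+)^2\le2\,\mathbb E_{\nu^+}g^2$ for every $g$ of degree at most $d$.

Let $f$ be monotone, so that $f(Y^-)\le f(X)\le f(Y^+)$. Pinsker's inequality gives $d_{\rm TV}(\nu^+,\nu^-)\le p\sqrt{2n}\le0.36\epsilon$. Therefore
$$\mathbb E|f(X)-f(Y^+)|\le\mathbb Ef(Y^+)-\mathbb Ef(Y^-)\le0.72\epsilon+8\eta .$$

Let $g$ be the degree-$d$ projection of $f$ under $\nu^+$. Then $\mathbb E_{\nu^+}g^2\le1$, and Fact 5(b) gives $\mathbb E_{\nu^+}|f-g|\le\epsilon/10$. Split the law of $Y^+$ into a part dominated by $\nu^+$ and a remainder of mass at most $2\eta$. Applying Cauchy–Schwarz to the remainder,
$$\mathbb E|f(Y^+)-g(Y^+)|\le\epsilon/10+(1+\sqrt2)\sqrt{2\eta}.$$

The function $\tilde g(x)=\mathbb E[g(Y^+)\mid X=x]$ has degree at most $d$, since the channel acts independently on coordinates. By Jensen's inequality and the last two displays, $\mathbb E_D|f-\tilde g|\le\epsilon$. Fact 4 now gives composability. ∎

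## 7 Lower bounds on the sample complexity of the tester.

### 7.1 Theorem statements.

**Theorem 12.** *There are absolute constants $c,n_0>0$ such that for all $n\ge n_0$ and $0<\epsilon\le0.49$, every $\epsilon$-tester-learner pair for convex sets under $\gamma$ has*
$$N_{\mathcal T}\ge(c\sqrt n/\epsilon)^{n/4}.$$

**Theorem 13.** *For every $n\ge4$ there is $c_n>0$ such that for all $0<\epsilon\le c_n$, every $\epsilon$-tester-learner pair for convex sets under $\gamma$ has*
$$N_{\mathcal T}\ge c_n\,\epsilon^{-(n+1)/2}.$$

Neither theorem restricts $N_{\mathcal A}$.

**Theorem 14.** *Fix $0<\epsilon\le0.49$. For large $n$, every $\epsilon$-tester-learner pair for monotone functions under the uniform distribution on $\{0,1\}^n$ has*
$$N_{\mathcal T}>2^{n/2}n^{-10\epsilon\sqrt n}\qquad\text{or}\qquad N_{\mathcal A}>2^nn^{-20\epsilon\sqrt n}.$$

### 7.2 Technical lemmas about hidden shattered sets.

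**Lemma 15.** *Let $\xi\in(0,1)$, and let $w_1,\dots,w_L$ be an exchangeable random sequence of examples with the following properties.*

1. *The law of $(w_1,\dots,w_N)$ is within total variation distance $0.1$ of $D_0^N$.*
2. *With probability at least $0.8$, there is a set $I$ of at least $(2\epsilon+\xi)L$ indices such that $\mathcal F$ realizes every labeling of $(w_i)_{i\in I}$.*

*If $L\ge C(N^2+N'/\xi+1/\xi^2)$, then no $\epsilon$-tester-learner pair has $N_{\mathcal T}\le N$ and $N_{\mathcal A}\le N'$.*

*Proof.* Give the $w_i$ independent uniform labels $y_i$. Let $P$ be the law of $(w_i,y_i)$ for a uniform index $i$. We establish three properties of this random distribution.

*The tester often accepts.* The indices it samples are distinct with probability at least $0.99$. Given this, and averaged over $P$, its input is within $0.1$ of $N$ examples from $D_0$ with independent uniform labels. By completeness, its average acceptance probability is at least $0.99\cdot0.65>0.64$. So with probability at least $0.39$ over $P$, it accepts $P$ with probability at least $1/4$.

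*The optimum is small.* Choose $I$ from the examples alone, and choose $f\in\mathcal F$ to fit the labels on $I$. The other labels are independent of $f$. By Hoeffding's inequality, with probability at least $0.79$ over $P$,
$$\mathrm{opt}(P)\le\frac{1-2\epsilon-\xi}2+\frac\xi8=\frac12-\epsilon-\frac{3\xi}8 .$$

*The learner fails.* The labels of the indices it did not sample are independent of its output. So with overall probability at least $0.999$, its error is at least $1/2-\xi/4$. By Markov's inequality, with probability at least $0.99$ over $P$, its error is this large in at least $90\%$ of runs.

Since $0.39>0.21+0.01$, some $P$ has all three properties. This $P$ violates composability. ∎

**Corollary 16.** *Let $D$ be a random atomless distribution on $\mathbb R^n$ with $d_{\rm TV}(\mathbb E[D^N],\gamma^N)\le0.1$. Suppose that with probability at least $0.9$, it gives mass at least $2.005\epsilon$ to a set in convex position. Then every $\epsilon$-tester-learner pair for convex sets under $\gamma$ has $N_{\mathcal T}>N$.*

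*Proof.* Draw $D$, and then draw $w_1,\dots,w_L$ independently from $D$. These points are almost surely distinct. For large $L$, with probability at least $0.8$, at least $2.004\epsilon L$ of them lie in the set in convex position. Any labeling of those points is realized by the convex hull of the positive ones. Apply Lemma 15 with $N'=N_{\mathcal A}$ and $L$ sufficiently large. ∎

**Observation 17.** *Let $z_1,\dots,z_M$ be i.i.d., and let $S$ be a set of probability $\beta\ge2.018\epsilon$. Suppose certain pairs of points are declared to conflict, and each point of $S$ conflicts with $z_1$ with probability at most $10^{-4}/M$. Call $i$ good if $z_i\in S$ and $z_i$ conflicts with no $z_j$, $j\ne i$. If $\epsilon M\ge C$, then with probability at least $0.9$ there are at least $2.005\epsilon M$ good indices.*

*Proof.* By Chebyshev's inequality, with probability at least $0.95$ there are at least $0.998\beta M$ points in $S$. The expected number of points in $S$ that have a conflict is at most $10^{-4}\beta M$. So with probability at least $0.95$ there are at most $0.002\beta M$ such points. Finally, $0.996\cdot2.018>2.005$. ∎

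### 7.3 Proofs of the high-dimensional bounds (Theorems 12 and 14).

In both proofs, let $k=\lfloor0.495/\epsilon\rfloor$. Then $k\ge0.2475/\epsilon$ and $0.999/k\ge2.018\epsilon$.

*Proof of Theorem 12.* For $z\sim\gamma$, Chebyshev's inequality puts $|z|^2$ within $45\sqrt n$ of $n$ with probability at least $0.999$. Cut this range into $k$ equal intervals. One of them defines a shell $S$ with $\gamma(S)\ge2.018\epsilon$. Within $S$, squared norms differ by at most $w=400\epsilon\sqrt n$.

Say that two points conflict if their distance is at most $3\sqrt w$. The Gaussian measure of any ball of this radius is at most
$$(2\pi)^{-n/2}\,\frac{\pi^{n/2}(9w)^{n/2}}{\Gamma(n/2+1)}\le\Big(\frac{9ew}n\Big)^{n/2}\le\Big(\frac{10^4\epsilon}{\sqrt n}\Big)^{n/2}.$$
So for $n\ge n_0$, Observation 17 applies to Gaussian points $z_1,\dots,z_M$ with
$$M=\Big\lfloor10^{-4}\Big(\frac{\sqrt n}{10^4\epsilon}\Big)^{n/2}\Big\rfloor .$$

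Let $D$ pick a uniform index $i$, and then a uniform point of the cap
$$\{x:|x|=|z_i|,\ |x-z_i|\le\sqrt w\}.$$
This distribution is atomless. A uniform point of the cap around a Gaussian center is itself Gaussian, because its law is rotation invariant and its norm equals that of the center. Hence $\mathbb E[D^N]$, conditioned on the $N$ indices being distinct, is exactly $\gamma^N$. For $N=\lfloor\sqrt M/4\rfloor$, the total variation distance is at most $N^2/M<0.1$.

Let $x\ne x'$ lie in the union of the good caps. If they are in the same cap, then $|x|=|x'|$. Otherwise $|x-x'|^2>w\ge|x'|^2-|x|^2$. In both cases
$$2\,x\cdot(x-x')=|x-x'|^2+|x|^2-|x'|^2>0 .$$
So $x$ is the unique maximizer of the linear function $y\mapsto x\cdot y$ on this union. The union is therefore in convex position, and Corollary 16 gives $N_{\mathcal T}\ge\sqrt M/4\ge(c\sqrt n/\epsilon)^{n/4}$. ∎

*Proof of Theorem 14.* The Hamming weight of a uniform point is within $2\sqrt n$ of $n/2$ with probability at least $0.999$. Cutting this range into $k$ intervals gives a band $S$ of mass at least $2.018\epsilon$, in which weights differ by at most $17\epsilon\sqrt n$.

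Say that two points of $S$ conflict if they are comparable or equal. Each point conflicts with at most $(n+1)^{17\epsilon\sqrt n}\le n^{18\epsilon\sqrt n}$ points. So Observation 17 applies to
$$L=\big\lfloor10^{-4}\,2^nn^{-18\epsilon\sqrt n}\big\rfloor$$
independent uniform points. The good points are distinct and form an antichain. Any labeling of them is realized by the upward closure of the positive ones. Lemma 15 with $\xi=0.005\epsilon$ gives the theorem. ∎

### 7.4 A random hypersurface to be used in proving Theorem 13.

From here on, $m=n-1\ge3$, and **all constants may depend on $n$**. Fix an integer $j_0\ge1$, on which no constant depends. Put
$$b_j=1+|j-j_0|,\qquad\text{so that}\qquad\sum_{j\ge0}b_j^{-2}<3 .$$

A dyadic cube $Q\subseteq[0,1)^m$ has *level* $j$ if its side is $2^{-j}$. Its *core* consists of its points at distance at least $2^{-j}/(12mb_j^2)$ from its boundary. Let $E$ be the set of points that lie in a core at every level. Level $j$ excludes volume at most $1/(6b_j^2)$, so $\mathrm{vol}(E)\ge1/2$.

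For each cube $Q$ of level $j$, choose a smooth function $\varphi_Q$ that is supported in the interior of $Q$ and equals $1$ on the core. We can arrange that its derivatives of order $i\le2$ are $O((2^jb_j^2)^i)$. Let $x_Q$ be the center of $Q$. Independently for all cubes, draw an affine function
$$\ell_Q(x)=h+v\cdot(x-x_Q),\qquad h\sim\mathrm{Unif}[0,ab_j^{-6}4^{-j}],\qquad v\sim\mathrm{Unif}[0,ab_j^{-6}2^{-j}]^m,$$
where $h$ and $v$ are independent and $a\in(0,1)$ is a small constant. Define
$$F=\sum_Q\varphi_Q\,\ell_Q .$$

The terms of level $j$ have disjoint supports and $C^2$ norm $O(ab_j^{-2})$. So for small $a$ we always have $|F|\le1$ and $\|\nabla^2F\|\le1$. In particular, $F(x)+|x|^2$ is strictly convex. For $x\in E$ we have simply $F(x)=\sum_{Q\ni x}\ell_Q(x)$.

The next proposition bounds the overlap of two independent copies of $F$ in one band of frequencies.

**Proposition 18.** *There is a constant $c_1>0$ with the following property. Let $J\ge0$ be an integer, and let $W:\mathbb R\to[0,A]$ be an even function supported on $4^J\le|\omega|<4^{J+1}$, where*
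$$A\le c_1\,2^{(m-2)J}\,b_J^{-6n}.$$
*Then for independent copies $F$ and $F'$,*
$$\mathbb E\exp\Big(\int_E\int_{\mathbb R}W(\omega)\,e^{i\omega(F(x)-F'(x))}\,d\omega\,dx\Big)\le1.01 .$$

*Proof.* The exponent is real because $W$ is even. For $x\in E\cap Q$, let
$$H_Q(x)=\sum_{R:\ x\in R\subseteq Q}\big(\ell_R(x)-\ell'_R(x)\big).$$
Identify $\theta\in\mathbb R^n$ with the affine function $x\mapsto\theta\cdot(1,x)$, and define
$$\Psi_Q(\theta)=\mathbb E\exp\Big(\int_{E\cap Q}\int_{\mathbb R}W(\omega)\,e^{i\omega(H_Q(x)+\theta\cdot(1,x))}\,d\omega\,dx\Big).$$
We need to bound $\Psi_Q(0)$ for $Q=[0,1)^m$. Put
$$B=A2^{-mJ},\qquad s_j=4(2\pi/a)^n\,B\,4^j\,b_j^{6n}.$$
Since $b_j\le b_J(1+J-j)$ for $j\le J$, we have $\sum_{j\le J}s_j=O(B4^Jb_J^{6n})=O(c_1)$. Choose $c_1$ so that
$$2^m\sum_{j\le J}s_j\le0.01 . \tag{2}$$

We prove the following by downward induction on the level $j\le J$ of $Q$. There is a function $\mu_Q\ge0$ on $\mathbb R^n$ such that
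$$\Psi_Q(\theta)=1+\int\mu_Q(\zeta)\,e^{i\theta\cdot\zeta}\,d\zeta,$$
$$\|\mu_Q\|_1\le s_j,\qquad\|\mu_Q\|_\infty\le2B\,2^{-mj}\exp\Big(2^m\sum_{j<l\le J}s_l\Big). \tag{3}$$
By (2), the last bound is at most $4B2^{-mj}$.

**Base case: $j=J$.** The exponent in $\Psi_Q$ is bounded, so we may expand the exponential. The term of order $r$ is
$$\frac1{r!}\int\prod_{l=1}^rW(\omega_l)\;\mathbb E\Big[e^{i\sum_l\omega_lH_Q(x_l)}\Big]\;e^{i\theta\cdot\sum_l\omega_l(1,x_l)}\;\prod_{l=1}^rd\omega_l\,dx_l .$$
The function $H_Q$ is a difference of two independent copies of one random function. So the expectation here is a squared modulus and lies in $[0,1]$.

Let $\kappa$ be the image of the measure $W(\omega)\,d\omega\,dx$ on $\mathbb R\times(E\cap Q)$ under the map $(\omega,x)\mapsto(\omega,\omega x)$. The expansion shows that $\Psi_Q-1$ is the Fourier transform of a measure $\mu_Q$ with
$$0\le\mu_Q\le\sum_{r\ge1}\frac{\kappa^{*r}}{r!}.$$
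The map is injective for $\omega\ne0$ and has Jacobian $|\omega|^m$. Hence $\kappa$ has a density, and
$$\|\kappa\|_\infty\le A4^{-mJ}=B2^{-mJ},\qquad\|\kappa\|_1\le6\cdot4^JA\,2^{-mJ}=6B4^J\le s_J/2 .$$
We have $\|\kappa^{*r}\|_\infty\le\|\kappa\|_\infty\|\kappa\|_1^{r-1}$, and $\|\kappa\|_1\le0.01$ by (2). Thus $\|\mu_Q\|_\infty\le2\|\kappa\|_\infty$ and $\|\mu_Q\|_1\le2\|\kappa\|_1$, which gives (3).

**Inductive step: $j<J$.** Let $R$ range over the $2^m$ children of $Q$. Then $\prod_R\Psi_R-1$ is the Fourier transform of a function $f\ge0$, namely the sum, over nonempty sets of children, of the convolution of their functions $\mu_R$. Bound one factor of each convolution in $L^\infty$ and the others in $L^1$. This gives
$$\|f\|_\infty\le\sum_R\|\mu_R\|_\infty\prod_{R'\ne R}\big(1+\|\mu_{R'}\|_1\big)\le2^m\,e^{2^ms_{j+1}}\max_R\|\mu_R\|_\infty .$$
So $f$ satisfies the $L^\infty$ bound in (3) for level $j$.

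Let $\vartheta,\vartheta'\in\mathbb R^n$ be the coefficient vectors of $\ell_Q$ and $\ell'_Q$. Different children use independent randomness, so
$$\Psi_Q(\theta)=\mathbb E_{\vartheta,\vartheta'}\prod_R\Psi_R(\theta+\vartheta-\vartheta').$$
We can therefore take $\mu_Q=f\,|\chi|^2$, where $\chi(\zeta)=\mathbb Ee^{i\vartheta\cdot\zeta}$. Since $|\chi|\le1$, the $L^\infty$ bound passes to $\mu_Q$.

The vector $\vartheta=(h-v\cdot x_Q,\,v)$ is uniform on a set of volume $V_j=(ab_j^{-6})^n\,4^{-j}\,2^{-mj}$. By Plancherel's theorem, $\int|\chi|^2=(2\pi)^n/V_j$. Therefore
$$\|\mu_Q\|_1\le\|f\|_\infty\int|\chi|^2\le4B2^{-mj}\,\frac{(2\pi)^n}{V_j}=s_j .$$
This completes the induction.

For the unit cube we conclude that $\Psi_Q(0)=1+\|\mu_Q\|_1\le1+s_0\le1.01$. ∎

### 7.5 Proof of the fixed-dimensional bound (Theorem 13).

**Moving mass onto the graph of $F$.** Put $\rho=4^{-j_0}$, and let $\lambda$ be the uniform distribution on $\Omega=[0,1)^m\times[-2,2]$. Fix a polynomial $q$ with
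$$\int_{-1}^1q(t)\,dt=1,\qquad\int_{-1}^1q(t)\,t^l\,dt=0\quad\text{for }1\le l\le m,$$
and let $\alpha=1/\max_{[-1,1]}|q|$. Define a signed measure on $\mathbb R$ by
$$\psi=\alpha\big(\rho\,\delta_0-q(t/\rho)\,\mathbf 1_{|t|\le\rho}\,dt\big).$$
It is supported on $[-\rho,\rho]$, has total variation $O(\rho)$, and satisfies $dt+\psi\ge0$. Its moments of orders $0,\dots,m$ vanish. By Taylor's theorem,
$$|\hat\psi(\omega)|\le C\rho\,\min(1,\rho|\omega|)^n . \tag{4}$$

Define a probability measure on $\Omega$ by
$$D_F=\lambda+\tfrac14\,\mathbf 1_E(x)\,dx\;\psi\big(dt-F(x)\big),$$
where the last factor denotes $\psi$ translated by $F(x)$. This measure is atomless, and it gives mass at least $\alpha\rho/8$ to the graph of $F$.

**The tester cannot see the change.** Let $N=\lfloor c_2\rho^{-(n+1)/2}\rfloor$ for a small constant $c_2$, so that $N\rho^2\le c_22^{(m-2)j_0}$. We claim that
$$d_{\rm TV}\big(\mathbb E[D_F^N],\lambda^N\big)\le0.1 . \tag{5}$$

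For $0<\tau\le1/4$, let $\psi_\tau$ be the convolution of $\psi$ with the uniform distribution on $[-\tau,\tau]$. It is a bounded function with $\psi_\tau\ge-1$, and it satisfies (4) with the same constant. Define $D_{F,\tau}$ using $\psi_\tau$ in place of $\psi$. As $\tau\to0$, the mixture $\mathbb E[D_{F,\tau}^N]$ converges weakly to $\mathbb E[D_F^N]$. Total variation distance is lower semicontinuous under weak convergence, so it suffices to prove (5) for each $D_{F,\tau}$.

The density of $D_{F,\tau}$ with respect to $\lambda$ is $1+\mathbf 1_E(x)\psi_\tau(t-F(x))$. The inner product of two such densities in $L^2(\lambda)$ is $1+I\ge0$, where by Plancherel's theorem
$$I=\frac1{8\pi}\int_E\int_{\mathbb R}|\hat\psi_\tau(\omega)|^2\,e^{i\omega(F(x)-F'(x))}\,d\omega\,dx .$$
Hence
$$1+\chi^2\big(\mathbb E[D_{F,\tau}^N]\,\big\|\,\lambda^N\big)=\mathbb E(1+I)^N\le\mathbb Ee^{NI}.$$

The weight $W=N|\hat\psi_\tau|^2/(8\pi)$ is even and integrable. By (4),
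$$W(\omega)\le Cc_2\,2^{(m-2)j_0}\min(1,\rho|\omega|)^{2n}.$$
For small $c_2$, the frequencies $|\omega|<1$ contribute at most $0.01$ to $NI$. For $J\ge0$, let $W_J$ be the restriction of $W$ to $4^J\le|\omega|<4^{J+1}$, and let $I_J$ be its contribution to $NI$. Let $p_J$ be proportional to $b_J^{-2}$, with $\sum_Jp_J=1$. Then
$$\frac{\sup W_J/p_J}{2^{(m-2)J}\,b_J^{-6n}}\le Cc_2\,b_J^{6n+2}\,2^{-(m-2)(J-j_0)}\min(1,4^{J-j_0})^{2n}\le Cc_2\,b_J^{6n+2}\,2^{-|J-j_0|}.$$
The last step is where we use $m\ge3$. For small $c_2$, the right side is at most $c_1$ for every $J$. So Proposition 18 applies to each $W_J/p_J$, and Jensen's inequality gives
$$\mathbb Ee^{NI}\le e^{0.01}\sum_{J\ge0}p_J\,\mathbb Ee^{I_J/p_J}\le1.01\,e^{0.01}<1.04 .$$
Since $d_{\rm TV}\le\frac12\sqrt{\chi^2}$, this proves (5).

**Passing to the Gaussian.** The map $T(x,t)=(x,t+|x|^2)$ preserves volume, and $T(\Omega)$ is bounded. So
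$$\gamma=\beta\,T\lambda+(1-\beta)\gamma'$$
for a constant $\beta\in(0,1)$ and some distribution $\gamma'$. Here $T\lambda$ denotes the image measure. Define
$$D=\beta\,TD_F+(1-\beta)\gamma' .$$
A single randomized map turns samples of $\lambda$ into samples of $\gamma$, and samples of $D_F$ into samples of $D$. By (5), $d_{\rm TV}(\mathbb E[D^N],\gamma^N)\le0.1$.

The distribution $D$ is atomless. It gives mass at least $\alpha\beta\rho/8$ to the graph of the strictly convex function $F(x)+|x|^2$, and this graph is in convex position. For small $\epsilon$, take the largest $j_0\ge1$ with $\alpha\beta4^{-j_0}/8\ge3\epsilon$. Then $\rho=O(\epsilon)$, and Corollary 16 gives
$$N_{\mathcal T}\ge c_2\,\rho^{-(n+1)/2}\ge c_n\,\epsilon^{-(n+1)/2}.$$
∎

**Corollary 19.** *Fix $n\ge4$ and let $\epsilon\to0$. Distinguishing $\gamma$ from all $D$ with $\sup_{K\text{ convex}}|D(K)-\gamma(K)|>\epsilon$ has sample complexity $\Theta_n(\epsilon^{-(n+1)/2})$.*

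*Proof.* The tester of Proposition 10 gives the upper bound. For the lower bound, take the random $D$ constructed above. Let $K$ be the epigraph of $F(x)+|x|^2$, and let $K_t$ be $K$ translated upward by $t>0$. Then $D(K)-D(K_t)\ge3\epsilon$, while $\gamma(K)-\gamma(K_t)\to0$ as $t\to0$. So every such $D$ differs from $\gamma$ by more than $\epsilon$ on some convex set. Since $d_{\rm TV}(\mathbb E[D^N],\gamma^N)\le0.1$, no test with $N$ samples distinguishes them. ∎

## References

- [Bal93] K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.*, 1993.
- [BDF26] M. Bun, R. Desai, R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645.
- [Ben03] V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference*, 2003.
- [Bor75] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
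- [BT96] N. Bshouty, C. Tamon. On the Fourier spectrum of monotone functions. *J. ACM*, 1996.
- [CFSS17] X. Chen, A. Freilich, R. Servedio, T. Sun. Sample-based high-dimensional convexity testing. arXiv:1706.09362.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- [GBRSS12] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR*, 2012.
- [GKK23] A. Gollakota, A. Klivans, P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. STOC 2023. arXiv:2211.13312.
- [GR00] O. Goldreich, D. Ron. On testing expansion in bounded-degree graphs. ECCC, 2000.
- [HV93] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inform. Theory*, 1993.
- [IS03] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.
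- [KDR19] G. Kur, Y. Dagan, A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.
- [KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- [KOS08] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS 2008.
- [KSV24] A. Klivans, K. Stavropoulos, A. Vasilyan. Testable learning with distribution shift. COLT 2024. arXiv:2311.15142.
- [KSV26] A. Klivans, K. Stavropoulos, A. Vasilyan. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178.
- [Pan08] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 2008.
- [RV23] R. Rubinfeld, A. Vasilyan. Testing distributional assumptions of learning algorithms. STOC 2023. arXiv:2204.07196.
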